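\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\dmax}{\Delta_{\max}}
\newcommand{\mm}{\mu_{\mathrm{maxmin}}}

\title{Optimal Regret and the Value of Feedback\\ in Active Max-Min Fair Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A platform repeatedly assigns $N$ goods to $K$ unit demand agents. It seeks max-min fairness, but may ask only $b$ agents per epoch for noisy feedback. We give an anytime algorithm and a lower bound that determine the optimal worst-case regret up to universal constants, with or without a gap assumption. For $b=1$, this replaces the bound $O(\sigma^2NK\dmax\dmin^{-2}\log T)$ of Bhattacharya, Nguyen, Sun and Tawarmalani by the optimal one. Without a gap, the optimal regret over a long horizon is $\Theta\big(\sigma\sqrt{T(K^2+NK\log(2K)/b)}\big)$. The logarithm of the number of agents is unavoidable, and additional feedback stops helping once $b$ is of order $(N/K)\log(2K)$. Our algorithm replaces separate confidence intervals by an \emph{error budget shared across each allocation}.
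\end{abstract}

\section{Introduction}

A platform that allocates jobs, donations or services often learns the value of an assignment only by asking the recipient. Such questions are costly. Fairness makes it hard to economize on them, because the agent who is served worst may be one who was not asked.

Bhattacharya, Nguyen, Sun and Tawarmalani \cite{BNST} showed that one question per epoch suffices for sub-linear regret. Consider $K$ unit demand agents, $N$ goods and $\sigma$-subgaussian noise. Let $\dmin$ be the gap between optimal and sub-optimal allocations, and let $\dmax$ be the range of the mean rewards. Their Theorem 1 states that the Dueling ULCB algorithm with parameter $\alpha>2$ has regret
\begin{equation}\label{eq:old}
R_T\le 3\dmax NK\left[\frac{(\sqrt{2\alpha}+2)^2\sigma^2}{\dmin^2}\log T+2\,\frac{\alpha-1}{\alpha-2}+2\right].
\end{equation}
Without a gap, their bound is of order $(\dmax\sigma^2NK\log T)^{1/3}T^{2/3}$. To our knowledge these remain the best bounds for this model. That paper proves no lower bound, and it raises the trade-off between regret and the amount of feedback as a direction for future work.

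We make three contributions. First, we find the optimal form of \eqref{eq:old}. With one question per epoch, the best worst-case regret is of order
\begin{equation}\label{eq:one}
\frac{\sigma^2NK}{\Delta}\log\frac{2T\Delta^2}{\sigma^2N},
\qquad\text{where}\quad
\Delta\asymp\max\left\{\dmin,\ \sigma\sqrt{\frac{NK\log(2K)}{T}}\right\}.
\end{equation}
Without a gap this is $\sigma\sqrt{NKT\log(2K)}$. The problem is therefore strictly harder than a bandit with $NK$ arms, whose minimax regret is of order $\sigma\sqrt{NKT}$ \cite{AB}. Second, we solve the problem for every feedback budget $b$ between $1$ and $K$. For example, when $N=O(K)$, asking on the order of $\log(2K)$ agents is necessary and sufficient to match, up to a constant, the gap-free regret of asking everyone. Third, we improve the guarantees of \cite{BNST} for agent-independent rewards and for bundles.

Our upper bound holds for all parameter values. It matches the lower bound when $\dmax$ is at most of the order of $\sigma$ and at least $b+1$ times the effective gap $\Delta$; Corollary~\ref{cor:main} gives the precise statement. Section~\ref{sec:unit} treats unit demand agents, Section~\ref{sec:bundle} treats bundles, and the appendices contain all proofs.

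\subsection{Related Works}

\textit{Max-min fair allocation with bandit learning:} The closest work is \cite{BNST}, whose model we adopt. Bistritz et al.\ \cite{BBLB} and Leshem \cite{Leshem} study the same objective for decentralized agents who each observe their own reward in every epoch. For $N=K$, the latter obtains regret $O(K^3f(\log T)\log T)$ with $f$ diverging slowly. The method of Shi et al.\ \cite{SXSY} also applies to that setting. Our concern is limited feedback, and full feedback serves as a benchmark. Harada, Ito and Sumita \cite{HIS} maximize the minimum \emph{cumulative} utility, which is a different objective.

\textit{Bottleneck objectives and subset selection:} \AA kerblom et al.\ \cite{AHC} bound the Bayesian regret of learning bottleneck paths when every chosen edge is observed. Du, Kuroki and Chen \cite{DKC} study pure exploration with a bottleneck objective, where an arm can be sampled without committing to a feasible set. Kalyanakrishnan et al.\ \cite{KTAS} show that selecting $K$ of $N$ arms with accuracy $\epsilon$ and confidence $1-\delta$ takes $\Omega(N\epsilon^{-2}\log(K/\delta))$ samples. Our proof that $\log K$ is necessary adapts their idea of comparing instances that differ by one good arm.

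\textit{Algorithmic tools:} Elimination in phases, with confidence levels tied to the scale, follows Auer and Ortner \cite{AO}; see also \cite{AB}. Our exploration rule is a multiplicative-weights covering procedure \cite{AHK}. The summation in Section~\ref{sec:bundle} is the reverse amortization of Wang and Chen \cite{WC}. What we add is the shared error budget, its reuse as a distribution for choosing whom to ask, and the analysis that makes these optimal for every $b$.

\section{Max-min Fairness with a Feedback Budget}\label{sec:unit}

Let $\mathcal K=\{1,\dots,K\}$ be the agents and $\mathcal N=\{1,\dots,N\}$ the goods, where $1\le b\le K\le N$ and $N\ge2$. An \emph{edge} is a pair $e\in\mathcal K\times\mathcal N$, and it has an unknown mean reward $\mu_e$. An allocation gives each agent one good, and no good to two agents. We identify an allocation $\phi$ with its $K$ edges and write
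\[
v(\phi)=\min_{e\in\phi}\mu_e,\qquad \mm=\max_\phi v(\phi).
\]
At epoch $t$ the platform chooses an allocation $\phi_t$ and queries at most $b$ edges of $\phi_t$. A query of $e$ returns $\mu_e+\xi_e(t)$. The noise vectors $\xi(t)$ are i.i.d.\ over time, and $\E\exp(\lambda\xi_e(t))\le\exp(\lambda^2\sigma^2/2)$ for all real $\lambda$. Coordinates within an epoch may be dependent. The regret is
\[
R_T=\E\sum_{t=1}^Tg_t,\qquad g_t=\mm-v(\phi_t).
\]
The model of \cite[Section 2]{BNST} is the case $b=1$.

\begin{assumption}\label{ass:gap}
Any two means differ by at most $\dmax$. Every allocation with $v(\phi)<\mm$ satisfies $\mm-v(\phi)\ge\dmin$.
\end{assumption}

We allow $\dmin=0$, which imposes no gap. Throughout, $C$ and $c$ are positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. We write $z_+=\max\{z,0\}$ and $w(F)=\sum_{e\in F}w_e$. Our bounds are stated in terms of
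\begin{equation}\label{eq:AD}
A=K^2+\frac{NK}{b},\qquad D=A+\frac{NK}{b}\log K,
\end{equation}
\begin{equation}\label{eq:Lambda}
\gamma_T=\sigma\sqrt{D/T},\qquad \Delta=\max\{\dmin,\gamma_T\},\qquad \Lambda_T(x)=D+A\big(\log(x/\gamma_T)\big)_+ .
\end{equation}

\subsection{A Special Example: A Hidden Partial Matching}

An informal example explains the two terms of $D$. Take a group of about $K/2$ agents, all but $\ell$ of whom can be served from a pool of goods that they all like. The remaining $\ell$ must use a block of order $NK$ uncertain edges. In this block only one matching of size $\ell$ is good, by a margin $\Delta$.

When $\ell$ is proportional to $K$, missing any one of the hidden edges costs the full gap. Each edge must then be examined with error probability about $1/K$. This takes on the order of $\sigma^2NK\log K/(b\Delta^2)$ epochs.

When $\ell=1$, constant confidence per edge suffices. However, if the other agents need all but one of the goods in the block, then an acceptable allocation contains only one uncertain edge. Such a block can have order $K^2$ edges, and searching it takes on the order of $\sigma^2K^2/\Delta^2$ epochs, whatever $b$ is.

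An optimal algorithm must therefore demand high confidence where uncertain edges can be used together, and only there.

\subsection{Our Algorithm and Regret Analysis}\label{sec:upper}

The algorithm works at the accuracies $\epsilon_s=\sigma2^{-s}$, for $s\ge1$. It maintains an active edge set $H$, which is always a nonempty union of allocations. Level $s$ has its own data set, whose current sample means are $\hat\mu_{s,e}$. Phase $s$ also produces probabilities $p_{s,e}$, an incumbent allocation $\psi_s$ and a benchmark $\hat v_s$. They are used in two operations.

\begin{itemize}
\item A \emph{level-$s$ audit of $\phi$} takes one epoch. It allocates $\phi$ and queries at most one edge, choosing $e\in\phi$ with probability $p_{s,e}$. The answer joins the level-$s$ data.
\item A \emph{level-$s$ pruning} takes no time. It deletes from $H$ each $e\notin\psi_s$ with $\hat\mu_{s,e}<\hat v_s-2\epsilon_s$. It then deletes each edge that no longer lies in an allocation contained in $H$.
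\end{itemize}
All ties are broken by a fixed order.

\begin{algo}[$\mathrm{Phase}(s,\delta)$]\label{alg:phase}
If $s=1$, start from $H=\mathcal K\times\mathcal N$. Otherwise start from a copy of the state last saved by phase $s-1$. The level-$s$ data are initially empty.
\begin{enumerate}
\item \textbf{Survey.} Let $n_e$ count the answers for $e$ collected so far in step (a), and let $w_e=\exp(-n_e\epsilon_s^2/(4\sigma^2))$. While some allocation $\phi\subseteq H$ has $w(\phi)>\delta$:
\begin{enumerate}
\item[(a)] Allocate a $\phi\subseteq H$ that maximizes $w(\phi)$. Query its $b$ edges of largest weight, and add the answers to the level-$s$ data.
\item[(b)] If $s>1$, make a level-$(s-1)$ audit of the same $\phi$, followed by a level-$(s-1)$ pruning.
\end{enumerate}
\item Set $H_s=H$, and set $p_{s,e}=w_e/\delta$ for $e\in H_s$.
\item \textbf{Selection.} For $\lceil3A4^s\rceil$ epochs, make a level-$s$ audit of a $\phi\subseteq H_s$ that maximizes $\min_{e\in\phi}\hat\mu_{s,e}$. Then draw one of these epochs uniformly. Let $\psi_s$ be its allocation, and let $\hat v_s$ be the maximum computed in that epoch.
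\item Make a level-$s$ pruning, and save the state, including the data.
\end{enumerate}
\end{algo}

The weight $w_e$ is a proxy for the probability that $e$ is badly estimated. The survey ends when the edges of every active allocation fit within the common error budget $\delta$. Thus $\sum_{e\in\phi}p_{s,e}\le1$ for every $\phi\subseteq H_s$, and every edge of $H_s$ has been sampled. Both operations are therefore well defined.

The main loop refines the accuracy in cycles. From time to time it repeats coarse phases with a smaller error budget.

\begin{algo}[Survey and Audit]\label{alg:main}
Let $k_0=\lceil D/A\rceil$ and $k(s,S)=S-s+k_0$. Let $h(S)$ be the largest power of two dividing $S$. For cycles $S=1,2,\dots$:
\begin{enumerate}
\item For $s=1,\dots,S$ in order, run $\mathrm{Phase}(s,64^{-k(s,S)})$ if $s=S$ or $k(s,S)\le4h(S)$.
\item \textbf{Commitment.} Allocate $\psi_S$ for $\lceil D4^S\rceil$ epochs.
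\end{enumerate}
\end{algo}

The algorithm does not use $T$, $\dmin$ or $\dmax$. Its static subproblems are bipartite matching problems, which are solvable in polynomial time.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:gap}, Algorithm~\ref{alg:main} satisfies, for every $T\ge1$,
\[
R_T\le C\left[\frac{\sigma^2\Lambda_T(\Delta)}{\Delta}+\dmax\Lambda_T(\sigma)\right].
\]
\end{theorem}

Compared with \eqref{eq:old}, the factor $\dmax/\dmin^2$ becomes $1/\Delta$, and $\log T$ becomes a logarithm that stays bounded in $T$ when $\Delta=\gamma_T$. The second term is the cost of the first phase. If $\Delta\le\sigma$, then
\begin{equation}\label{eq:absorb}
\Lambda_T(\sigma)\le\Lambda_T(\Delta)\big(1+\log(\sigma/\Delta)\big)\le\frac{\sigma}{\Delta}\Lambda_T(\Delta),
\end{equation}
so the second term is at most $\dmax/\sigma$ times the first.

The main obstacle in the proof is that a union bound over all edges is too expensive at this rate. Some poor edges will look good, and an optimization step may put one of them in many allocations. Audits limit this damage. An edge is overestimated with probability of order $p_{s,e}^2$ at most, and it is used about $1/p_{s,e}$ times between audit queries. The total damage is therefore proportional to $\sum_ep_{s,e}$, which we show is at most $K^2+N$.

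\subsection{Lower Bound and the Value of Feedback}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Suppose $\dmax\ge(b+1)\Delta$. For every policy, even one that knows $T$, $\dmin$ and $\dmax$, some instance satisfying Assumption~\ref{ass:gap}, with independent Gaussian noise of variance $\sigma^2$, has
\[
R_T\ge c\,\frac{\sigma^2\Lambda_T(\Delta)}{\Delta}.
\]
\end{theorem}

Let $R_T^*$ be the infimum over policies of the supremum of $R_T$ over instances satisfying Assumption~\ref{ass:gap}.

\begin{corollary}\label{cor:main}
Suppose $(b+1)\Delta\le\dmax\le2\sigma$. Then $R_T^*\asymp\sigma^2\Lambda_T(\Delta)/\Delta$. For $b=1$ this is \eqref{eq:one}. For $\dmin=0$ it is
\[
R_T^*\asymp\sigma\sqrt{T\left(K^2+\frac{NK\log(2K)}{b}\right)}.
\]
The last formula also holds for any fixed $\dmax>0$ once $T$ is large enough.
\end{corollary}

The gap-free regret thus falls like $b^{-1/2}$ until $b$ reaches the order of $\min\{K,(N/K)\log(2K)\}$. Beyond that point, more feedback changes it only by a constant factor.

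The same method handles the top $K$-arm problem of \cite[Section 2.1]{BNST}. There the rewards are known to be agent-independent, so the arms are the goods and the allocations are the $K$-subsets of $\mathcal N$.

\begin{proposition}\label{prop:top}
For the top $K$-arm problem, replace \eqref{eq:AD} by $A=N/b$ and $D=A(1+\log K)$. Then Theorem~\ref{thm:upper} holds, and Theorem~\ref{thm:lower} holds if $K\le N/2$.
\end{proposition}

For $b=1$ and $K\le N/2$, the optimal gap-free regret is therefore of order $\sigma\sqrt{NT\log(2K)}$. The bound in \cite[Proposition 2.1]{BNST} is of order $\sigma N\sqrt{KT\log T}$ in this range.

\section{Dueling ULCB and Allocation of Bundles}\label{sec:bundle}

Part of the improvement over \eqref{eq:old} needs no new algorithm, and that part extends to bundles. Consider $d$ base arms with mean vector $\mu$. An allocation gives agent $j$ a bundle $\phi(j)$ of at most $m$ base arms, and $v(\phi)=\min_jr^j(\mu;\phi(j))$ for known functions $r^j$. Querying an agent returns one noisy sample of each arm in her bundle. We keep the conditions of \cite[Section 3]{BNST}.

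\begin{assumption}\label{ass:bundle}
Each $r^j(\cdot\,;F)$ is coordinatewise nondecreasing and satisfies
\[
|r^j(\mu;F)-r^j(\nu;F)|\le L\sum_{i\in F}|\mu_i-\nu_i| .
\]
The gap of each allocation is either zero or lies in $[\dmin,\dmax]$.
\end{assumption}

Dueling ULCB \cite{BNST} first samples every base arm, using at most $d$ epochs. At a later epoch $t$, an arm with $n_i$ samples has the bounds $\bar\nu_i,\underline\nu_i=\hat\mu_i\pm\sqrt{2\alpha\sigma^2\log t/n_i}$. The algorithm allocates a maximizer $\phi_t$ of $\min_jr^j(\bar\nu;\phi(j))$. It queries an agent $j_t$ who minimizes $r^j(\underline\nu;\phi_t(j))$.

\begin{proposition}\label{prop:bundle}
Under Assumption~\ref{ass:bundle}, Dueling ULCB with $\alpha>2$ satisfies
\[
R_T\le\min\left\{\frac{32\alpha L^2\sigma^2md\log T}{\dmin},\ L\sigma\sqrt{32\alpha mdT\log T}\right\}+\dmax d\left(1+2\,\frac{\alpha-1}{\alpha-2}\right).
\]
\end{proposition}

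With $d=N$, this improves the $O(N^3\dmax\dmin^{-2}\log T)$ bound of \cite[Theorem 2]{BNST} to $O(mN\dmin^{-1}\log T)$. With $d=NK$ and $m=L=1$, it removes the factor $\dmax/\dmin$ from the leading term of \eqref{eq:old} at every noise level, including $\sigma\ll\dmax$.

\section{Conclusion}

We determined the optimal worst-case regret of active max-min allocation to unit demand agents, as a function of the market size, the gap, the horizon and the feedback budget. One question per epoch carries an unavoidable logarithmic cost in the number of agents. In a balanced market, logarithmically many questions are as useful as full feedback.

We do not claim that Theorem~\ref{thm:upper} is tight when $(b+1)\Delta>\dmax$, or that its second term is tight when $\dmax\gg\sigma$. We also have no matching lower bound for bundles. The corresponding feedback trade-offs for envy and stability are natural next questions.

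\appendix
\begin{center}{\Large\bf Appendices}\end{center}

In Appendices~\ref{app:upper} and~\ref{app:lower} we rescale the rewards so that $\sigma=1$.

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

We begin with three deterministic lemmas. They bound the total active weight, the length of a phase and the cost of repeating phases.

\begin{lemma}\label{lem:cover}
Let $H$ be a nonempty union of allocations, let $w:H\to[0,1]$, and let $M=\max_{\phi\subseteq H}w(\phi)$. Then $w(H)\le K^2\min\{1,M\}+NM$.
\end{lemma}

\begin{proof}
Fix an allocation $\phi_0\subseteq H$. At most $K^2$ edges of $H$ involve a good used by $\phi_0$, and each has weight at most $\min\{1,M\}$. Split the other edges $(j,i)$ of $H$ into $N$ classes according to $i-j$ modulo $N$. Since $K\le N$, each class is a matching. A class extends to an allocation in $H$, because the agents it does not cover can keep their goods from $\phi_0$. So each class has weight at most $M$.
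\end{proof}

\begin{lemma}\label{lem:length}
For $\delta\le1/2$, $\mathrm{Phase}(s,\delta)$ always lasts at most $C4^s(D+A\log(1/\delta))$ epochs.
\end{lemma}

\begin{proof}
The selection step meets this bound, and each survey iteration takes at most two epochs. It remains to count the iterations. Put $\eta=4^{-s-1}$, so that a query in step (a) multiplies $w_e$ by $\exp(-\eta)$. Call $e$ \emph{heavy} if $w_e>\delta/(2K)$.

Step (a) queries an edge at most $\lceil\eta^{-1}\log(2K/\delta)\rceil$ times while it is heavy. Hence at most $2NK\log(2K/\delta)/(b\eta)$ iterations query $b$ heavy edges.

In any other iteration, all heavy edges of $\phi$ are queried. Let $M=w(\phi)$, so that $\delta<M\le K$. The queried edges have weight at least $M-\delta/2\ge M/2$. Therefore $w(H)$ falls by at least $(1-\exp(-\eta))M/2\ge\eta M/4$. Also, $w(H)$ never increases during the survey.

Group these iterations by the interval $(a,2a]$ containing $M$, where $a=2^i\delta<K$ and $i\ge0$. At the first iteration of a group, Lemma~\ref{lem:cover} gives $w(H)\le K^2\min\{1,2a\}+2Na$. So the group has at most
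\[
\frac4\eta\big(K^2\min\{1/a,2\}+2N\big)
\]
iterations. There are at most $1+\log_2(K/\delta)$ groups, and $\sum_a\min\{1/a,2\}\le4+2\log_2(1/\delta)$. Since $N\le NK/b$, the total number of iterations is at most
\[
\frac C\eta\left(K^2\log\frac1\delta+\frac{NK}{b}\log\frac K\delta\right)\le C4^s\big(D+A\log(1/\delta)\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:schedule}
Let $1\le s\le S$.
\begin{enumerate}
\item[(i)] The last run of phase $s$ in cycles $1,\dots,S$ uses a budget $\delta_s\le8^{-(S-s+1)}$.
\item[(ii)] Cycles $1,\dots,S$ together spend at most $C4^s(D+A(S-s))$ epochs in phase $s$.
\item[(iii)] Cycle $S$ lasts at most $CD4^S$ epochs.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $k(s,S')$ the \emph{depth} of a run of phase $s$ in cycle $S'$, and put $k=k(s,S)$.

(i) As $k\ge S-s+1$, it suffices to show that the last run has depth at least $k/2$. This is clear if $k\le2k_0$. Otherwise $k\ge3$, and there is a power of two $u\ge1$ with $k/4\le u<k/2$. Let $S'$ be the largest multiple of $u$ not exceeding $S$. Then $S'-s+k_0>k-u>k/2>k_0$, so $S'>s$. Moreover $k(s,S')\le k\le4u\le4h(S')$. Thus phase $s$ is run in cycle $S'$, with depth above $k/2$.

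(ii) The first run has depth $k_0$, and later runs have depth at least two. For $i\ge0$, depths in $(2^i,2^{i+1}]$ correspond to at most $2^i$ consecutive cycles $S'$. A repeated run in such a cycle requires $h(S')\ge2^{i-1}$, so there are at most two of them. The depths of all runs therefore sum to at most $k_0+\sum_{i:2^i<k}2^{i+2}\le9k$. By Lemma~\ref{lem:length} and $D\le Ak_0$, a run of depth $k'$ lasts at most $CAk'4^s$ epochs. The claim follows from $Ak_0\le2D$.

(iii) Sum (ii) over $s$, use $A\le D$, and add the commitment step.
\end{proof}

We now fix a cycle $S$. Its \emph{pass} consists of the last runs of phases $1,\dots,S$ before its commitment step. Whenever a phase is run, all finer phases of that cycle are run after it. Hence each run in the pass starts from the state saved by the preceding one. The schedule is deterministic, every run works on a copy, and the noise is i.i.d.\ over time. The pass therefore has the law of consecutive runs of $\mathrm{Phase}(1,\delta_1),\dots,\mathrm{Phase}(S,\delta_S)$, with deterministic budgets
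\begin{equation}\label{eq:delta}
\delta_s\le\tfrac18(\epsilon_S/\epsilon_s)^3 .
\end{equation}
The following notation refers to this pass.

We may generate the pass from mutually independent sources. Level $s$ has an i.i.d.\ sequence of noise vectors for step (a), an i.i.d.\ sequence of audit answers for each edge, and its own random coins. This gives the correct law because an audit reads at most one coordinate. Let $\mathcal G_s$ be the $\sigma$-field generated by the sources of the levels below $s$.

The survey of phase $s$ never consults the values of the level-$s$ data. So its whole query schedule is $\mathcal G_s$-measurable, as are $H_s$, the final counts $n_e$ and the probabilities $p_{s,e}$. Conditionally on $\mathcal G_s$, the survey answers for $e$, followed by its audit answers, thus form an i.i.d.\ sequence. Let $\bar X_{s,e,n}$ be the mean of its first $n$ terms.

Let $V_s=\max_{\phi\subseteq H_s}v(\phi)$, attained by a $\mathcal G_s$-measurable $\phi_s^*$. Note that $V_1=\mm$. Let $\mathcal T_s$ be the set of level-$s$ audit epochs. They occur in the selection step of phase $s$ and, if $s<S$, in the survey of phase $s+1$. Define
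\[
Z_s=\max_{e\in\phi_s^*}\ \sup_{n\ge n_e}(\mu_e-\bar X_{s,e,n}),\qquad
O_t=\max_{e\in\phi_t}(\hat\mu_{s,e}-\mu_e)\quad(t\in\mathcal T_s),
\]
where $O_t$ uses the sample means just before the query at epoch $t$. Let $Y_s$ be the value of $O_t$ at the epoch drawn in the selection step. Finally, put
\[
U_s=\max\{0,Y_s,Z_s\},\qquad q_s(z)=\delta_s^{\,z^2/\epsilon_s^2}.
\]

\begin{lemma}\label{lem:conc}
For every $z\ge\epsilon_s$,
\[
\E\sum_{t\in\mathcal T_s}\one\{O_t>z\}\le3A4^sq_s(z)
\qquad\text{and}\qquad
\Prob(U_s>z)\le2q_s(z).
\]
\end{lemma}

\begin{proof}
We condition on $\mathcal G_s$ throughout and write $p_e=p_{s,e}$. Since $p_e\le1$ and $z\ge\epsilon_s$,
\begin{equation}\label{eq:tail}
\exp(-n_ez^2/2)=(\delta_sp_e)^{2z^2/\epsilon_s^2}\le p_e^2\,q_s(z).
\end{equation}
Fix $e\in H_s$. Let $N_e$ count the epochs of $\mathcal T_s$ at which $e\in\phi_t$ and $\hat\mu_{s,e}>\mu_e+z$. These conditions are determined before the audit coin of that epoch is tossed. So the expected number of such epochs in which $e$ is also queried equals $p_e\E N_e$. Each of these queries occurs at a different sample size $n\ge n_e$. By the subgaussian tail bound and $1/(1-\exp(-y))\le1+1/y$,
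\[
p_e\E N_e\le\sum_{n\ge n_e}\Prob(\bar X_{s,e,n}>\mu_e+z)\le\left(1+\frac2{z^2}\right)\exp(-n_ez^2/2)\le3\cdot4^sp_e^2\,q_s(z).
\]
Lemma~\ref{lem:cover}, applied to the weights $p_e$, gives $\sum_{e\in H_s}p_e\le K^2+N\le A$. Dividing by $p_e$ and summing over $e$ proves the first claim. The selection step has at least $3A4^s$ epochs and one of them is drawn uniformly, so $\Prob(Y_s>z)\le q_s(z)$.

Next, $\exp\big(zn(\mu_e-\bar X_{s,e,n})-nz^2/2\big)$ is a nonnegative supermartingale in $n$ that starts at one. If $\mu_e-\bar X_{s,e,n}>z$ for some $n\ge n_e$, it exceeds $\exp(n_ez^2/2)$. By the maximal inequality for supermartingales, this has probability at most $\exp(-n_ez^2/2)$. Now \eqref{eq:tail} and $\sum_{e\in\phi_s^*}p_e\le1$ give $\Prob(Z_s>z)\le q_s(z)$.
\end{proof}

The next lemma bounds the loss on every sample path, including those on which the best active allocation is pruned.

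\begin{lemma}\label{lem:path}
The following inequalities hold.
\begin{enumerate}
\item[(i)] $v(\psi_s)\ge V_s-2U_s$.
\item[(ii)] $V_s-V_{s+1}\le2U_s\one\{U_s>\epsilon_s\}$ for $s<S$.
\item[(iii)] $V_s-v(\phi_t)\le4\max\{\epsilon_s,U_s,O_t\}$ for $t\in\mathcal T_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
After the survey of phase $s$, each edge of $\phi_s^*$ always has $\hat\mu_{s,e}\ge V_s-Z_s$. Every maximum computed in the selection step is therefore at least $V_s-Z_s$. Together with the definition of $Y_s$, this gives
\begin{equation}\label{eq:bench}
V_s-Z_s\le\hat v_s\le v(\psi_s)+Y_s\le V_s+Y_s,
\end{equation}
which proves (i).

Level-$s$ prunings never delete an edge of $\psi_s$, so $V_{s+1}\ge V_s-2U_s$. If $U_s\le\epsilon_s$, each edge of $\phi_s^*$ always has $\hat\mu_{s,e}\ge V_s-\epsilon_s\ge\hat v_s-2\epsilon_s$. In that case $\phi_s^*$ survives and $V_{s+1}=V_s$. This proves (ii).

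At a selection epoch, $v(\phi_t)\ge\min_{e\in\phi_t}\hat\mu_{s,e}-O_t\ge V_s-Z_s-O_t$. At an audit in the next survey, $H$ has been pruned with the current level-$s$ means. So each $e\in\phi_t$ either belongs to $\psi_s$ or has $\hat\mu_{s,e}\ge\hat v_s-2\epsilon_s$. In the first case $\mu_e\ge V_s-2U_s$. In the second, \eqref{eq:bench} gives $\mu_e\ge V_s-Z_s-2\epsilon_s-O_t$. This proves (iii).
\end{proof}

\begin{lemma}\label{lem:cycle}
Let $\tau_{s,S}$ be the number of epochs that cycle $S$ spends in phase $s$. For every $x\ge\epsilon_S$,
\[
\E\sum_{t\text{ in cycle }S}(g_t-11x)_+\le\frac{CD\epsilon_S}{x^2}
+\E\Big[\dmax\tau_{1,S}+8\sum_{s\le S:\ \epsilon_s\ge x/2}\epsilon_s\tau_{s,S}\Big].
\]
\end{lemma}

\begin{proof}
Set $x_s=\max\{\epsilon_s,\sqrt{x\epsilon_s}\}$ and $Q=\sum_{s\le S}x_sq_s(x_s)$. We first bound $Q$ using \eqref{eq:delta}. If $\epsilon_s\ge x$, the $s$-th term is at most $\epsilon_S^3/\epsilon_s^2$. If $y=x/\epsilon_s>1$, the term is
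\[
xy^{-1/2}\delta_s^{\,y}\le\epsilon_S^3x^{-2}\,y^{5/2}8^{1-y}.
\]
The values of $\epsilon_s$ and of $y$ form geometric sequences, so $Q\le C\epsilon_S^3/x^2$.

Next define
\[
G=\sum_{s\le S}U_s\one\{U_s>x_s\},\qquad G'=\sum_{s\le S}\sum_{t\in\mathcal T_s}O_t\one\{O_t>x_s\}.
\]
For $z\ge\epsilon_s$ we have
\[
\int_z^\infty q_s(u)\,du\le\frac{\epsilon_s^2\,q_s(z)}{2z\log(1/\delta_s)}\le zq_s(z).
\]
Integrating the tails in Lemma~\ref{lem:conc} therefore gives
\begin{equation}\label{eq:G}
\E G\le4Q,\qquad \E G'\le6A4^SQ .
\end{equation}

By Lemma~\ref{lem:path}(ii), for every $s\le S$,
\[
\mm-V_s\le2G+2\sum_{s':\ \epsilon_{s'}<x}\sqrt{x\epsilon_{s'}}\le2G+7x .
\]
Also $U_s\le x_s+G$ and $x_s\le x+\epsilon_s\one\{\epsilon_s\ge x\}$. For $t\in\mathcal T_s$, Lemma~\ref{lem:path}(iii) now yields
\begin{equation}\label{eq:epoch}
g_t\le11x+6G+4\epsilon_s\one\{\epsilon_s\ge x\}+4O_t\one\{O_t>x_s\}.
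\end{equation}
At a commitment epoch, Lemma~\ref{lem:path}(i) and $x_S\le x$ give $g_t\le9x+4G$.

Epochs in the survey of phase $1$ cost at most $\dmax$ each. Every other epoch of the cycle is a commitment epoch, an audit of the pass, or a step (a) with the same allocation as the audit that follows it. An audit in phase $s$ has level $s$ or $s-1$, so the third term of \eqref{eq:epoch} is at most $8\epsilon_s\one\{\epsilon_s\ge x/2\}$ during phase $s$. By Lemma~\ref{lem:schedule}(iii), the terms involving $G$ and $O_t$ sum to at most $CD4^SG+8G'$. By \eqref{eq:G}, their expectation is at most $CD4^SQ\le CD\epsilon_S/x^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $T<D$, then $R_T\le\dmax D$ and we are done. Otherwise let $\bar S\ge1$ be the least integer with $D4^{\bar S}\ge T$. Cycles $1,\dots,\bar S$ cover the first $T$ epochs, and $\epsilon_{\bar S}\ge\gamma_T/2$.

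Fix $x\ge\gamma_T$. For cycles with $\epsilon_S\le x$, apply Lemma~\ref{lem:cycle} as stated. For cycles with $\epsilon_S>x$, apply it with $\epsilon_S$ in place of $x$, and add $11\epsilon_S$ per epoch. By Lemma~\ref{lem:schedule}(iii), this gives the same bound with first term $CD/\epsilon_S$. The first terms of the two kinds form geometric series with total at most $CD/x$. Summing the other terms by Lemma~\ref{lem:schedule}(ii), we obtain
\[
\E\sum_{t=1}^T(g_t-11x)_+\le\frac{CD}{x}+C\dmax(D+A\bar S)+C\sum_{s\le\bar S:\ \epsilon_s\ge x/2}\frac{D+A(\bar S-s)}{\epsilon_s}.
\]
We have $\bar S\le\log_2(2/\gamma_T)$ and $\bar S-s\le\log_2(2\epsilon_s/\gamma_T)$. So each numerator in the last sum is at most $C\Lambda_T(x)\log(4\epsilon_s/x)$. Since $\sum_{\epsilon_s\ge x/2}\epsilon_s^{-1}\log(4\epsilon_s/x)\le C/x$, it follows that
\begin{equation}\label{eq:excess}
\E\sum_{t=1}^T(g_t-11x)_+\le C\left[\frac{\Lambda_T(x)}{x}+\dmax\Lambda_T(1)\right].
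\end{equation}

If $\dmin\ge22\gamma_T$, take $x=\dmin/22$. Each $g_t$ is zero or at least $\dmin$, so $g_t\le2(g_t-11x)_+$, and \eqref{eq:excess} gives the theorem. Otherwise $\Delta\le22\gamma_T$, and we take $x=\gamma_T$. Then $R_T$ exceeds the left side of \eqref{eq:excess} by at most $11T\gamma_T=11D/\gamma_T$. The theorem follows because $D/\gamma_T\le22\Lambda_T(\Delta)/\Delta$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

We use three standard facts; see \cite[Chapters 14 and 15]{LS}. Suppose two instances with independent standard Gaussian noise differ only in the mean of $e$, by an amount $a$. Let $P$ and $P'$ be the resulting laws of the history. By the chain rule, $\mathrm{KL}(P,P')$ equals $a^2/2$ times the expected number of queries of $e$ under $P$. For any two laws and any event $\mathcal E$, data processing and the Bretagnolle--Huber inequality give, respectively,
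\begin{align}
P(\mathcal E)\log\big(1/P'(\mathcal E)\big)&\le\log2+\mathrm{KL}(P,P'),\label{eq:fano}\\
P(\mathcal E)+P'(\mathcal E^c)&\ge\tfrac12\exp\big(-\mathrm{KL}(P,P')\big).\label{eq:BH}
\end{align}

All our instances come from one construction. Choose $N'$ with $K\le N'\le N$, a set of agents $J$, and an integer $1\le\ell\le|J|$. Take disjoint sets of goods $I_0,I_1$ with $|I_0|=|J|-\ell$ and $|I_1|=N'-|J|+\ell$. There are three kinds of edges.
\begin{itemize}
\item Edges of the \emph{block} $B=J\times I_1$ have means in $\{0,\Delta,2\Delta\}$, specified below.
\item Edges of $J\times I_0$ and $(\mathcal K\setminus J)\times I_1$ are \emph{safe}, with mean $2\Delta$.
\item All other edges are \emph{costly}, with mean $(1-b)\Delta\le0$.
\end{itemize}
All means are multiples of $\Delta\ge\dmin$, and their range is at most $(b+1)\Delta$. So Assumption~\ref{ass:gap} holds. We need two properties.
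\begin{enumerate}
\item[(P1)] Every matching of size $\ell$ in $B$ extends to an allocation by safe edges. Indeed, the rest of $J$ takes $I_0$, and $N'-|J|\ge K-|J|$ goods of $I_1$ remain for the other agents.
\item[(P2)] An allocation without costly edges has between $\ell$ and $\ell+N'-K$ edges in $B$. Indeed, $I_0$ serves at most $|J|-\ell$ agents of $J$, and the agents outside $J$ occupy $K-|J|$ goods of $I_1$.
\end{enumerate}

\begin{lemma}\label{lem:logK}
If $K\ge12$, every policy has $R_T\ge NK\log K/(160\,b\Delta)$ on some such instance.
\end{lemma}

\begin{proof}
Take $N'=N$, $\ell=\lfloor K/4\rfloor\ge3$ and $|J|=2\ell$. For a matching $F\subseteq B$, let $P_F$ be the law under the instance with mean $\Delta$ on $F$ and mean zero on $B\setminus F$. If $|F|=\ell$, then (P1) and (P2) show that $\mm=\Delta$, and that $g_t\ge\Delta$ unless $\phi_t\cap B=F$.

Every matching of size $\ell$ in $B$ can be enlarged by exactly $M=\ell(N-2\ell)\ge NK/10$ edges of $B$. Draw such a matching $F$ uniformly, and then draw one of these edges $e$ uniformly. Given $F\cup\{e\}$, the set $F$ is uniform among its $\ell+1$ subsets of size $\ell$. The set $\phi_t\cap B$ equals at most one of them, so
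\[
\E\,P_{F\cup\{e\}}(\phi_t\cap B=F)\le\frac1{\ell+1}.
\]
Compare the two joint laws of $(F,e,\phi_t)$ in which the policy faces $P_F$ and $P_{F\cup\{e\}}$, respectively. At most $b(t-1)$ queries precede $\phi_t$. Under the first law they do not depend on $e$ given $F$, so the divergence is at most $b(t-1)\Delta^2/(2M)$. By \eqref{eq:fano},
\[
\E\,P_F(\phi_t\cap B=F)\le\frac{\log2+b(t-1)\Delta^2/(2M)}{\log(\ell+1)}\le\frac34
\qquad\text{if}\quad t-1\le\frac{M\log(\ell+1)}{2b\Delta^2}.
\]
Hence some $F$ has
\[
R_T\ge\frac\Delta4\min\left\{T,\frac{M\log(\ell+1)}{2b\Delta^2}\right\}.
\]
To finish, use $(\ell+1)^2\ge K$ and $T\ge D/\Delta^2\ge NK\log K/(b\Delta^2)$.
\end{proof}

\begin{lemma}\label{lem:logT}
Let $(N',\beta)=(N,b)$, or let $K\ge2$ and $(N',\beta)=(K,1)$. Every policy has, on some such instance,
\[
R_T\ge\frac{KN'}{32\beta\Delta}\log\left(1+\frac{\Delta^2}{4\gamma_T^2}\right).
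\]
\end{lemma}

\begin{proof}
Take $\ell=1$ and $|J|=\lceil K/2\rceil$. Then $|B|\ge\max\{2,KN'/4\}$, so $M=|B|-1$ lies between $KN'/8$ and $KN'$. In the first instance, one edge $e_0\in B$ has mean $\Delta$ and the rest of $B$ has mean zero. The optimal value is $\Delta$, and every optimal allocation contains $e_0$.

We claim that epoch $t$ makes at most $\beta g_t/\Delta$ queries in $B\setminus\{e_0\}$. Any such query implies $g_t\ge\Delta$, which settles the case $\beta=b$. Now let $N'=K$. An allocation with a costly edge has $g_t\ge b\Delta$. By (P2), any other allocation has only one edge in $B$. This proves the claim.

Let $R$ be the regret on the first instance. By the claim, some $e\in B\setminus\{e_0\}$ is queried at most $\beta R/(M\Delta)$ times in expectation. The second instance raises the mean of this edge to $2\Delta$; call its regret $R'$. By (P1) its optimal value is $2\Delta$, so there every use of $e_0$ costs at least $\Delta$. Applying \eqref{eq:BH} to the event that $e_0$ is allocated at most $T/2$ times gives
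\[
R+R'\ge\frac{T\Delta}4\exp\left(-\frac{2\beta R\Delta}{M}\right).
\]
Put $y=2\beta\Delta\max\{R,R'\}/M$. Since $M/\beta\le D$,
\[
\exp(2y)-1\ge y\exp(y)\ge\frac{\beta T\Delta^2}{4M}\ge\frac{\Delta^2}{4\gamma_T^2}.
\]
Solving for $y$ and using $M\ge KN'/8$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\rho=\Delta/\gamma_T\ge1$. Then $\log(1+\rho^2/4)\ge c(1+\log\rho)$, and
\[
\Lambda_T(\Delta)=\frac{NK}b\log K+\frac{NK}b(1+\log\rho)+K^2(1+\log\rho).
\]
Lemma~\ref{lem:logK} accounts for the first term, and the two cases of Lemma~\ref{lem:logT} account for the other two. If $K<12$, the first term is at most a constant times the second. If $K=1$, the third is at most the second. The largest of the applicable bounds proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The hypothesis gives $\Delta\le\sigma$, so the first claim follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} and \eqref{eq:absorb}. For $b=1$ we have $\Lambda_T(\Delta)\asymp NK(1+\log K+\log\rho)$ and $T\Delta^2/(\sigma^2N)=\rho^2D/N$. Since $K\le D/N\le K(2+\log K)$, this gives \eqref{eq:one}.

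For $\dmin=0$ we have $\sigma^2\Lambda_T(\Delta)/\Delta=\sigma\sqrt{DT}$. If $\dmax$ is fixed and $T$ is large, the hypothesis of Theorem~\ref{thm:lower} holds. The second term of Theorem~\ref{thm:upper} is logarithmic in $T$, so it is then dominated by the first.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:top}]
Run the algorithm with goods in place of edges. A uniform $K$-subset of $H$ has mean weight $Kw(H)/|H|$, so Lemma~\ref{lem:cover} is replaced by $w(H)\le(N/K)M$. In Lemma~\ref{lem:length}, the two kinds of iterations then number at most $C(N/b)\eta^{-1}\log(K/\delta)$ and $C(N/K)\eta^{-1}\log(K/\delta)$. In Lemma~\ref{lem:conc}, we get $\sum_ep_e\le N/K\le A$. So both lemmas hold with the new $A$ and $D$. The rest of Appendix~\ref{app:upper} does not use the structure of allocations.

For the lower bound, let $M=N-K\ge N/2$. If $K\ge3$, follow Lemma~\ref{lem:logK} with $B=\mathcal N$, $\ell=K$ and subsets in place of matchings. This gives $R_T\ge cN\log K/(b\Delta)$. For any $K$, follow Lemma~\ref{lem:logT} with $\beta=b$, starting from $K-1$ goods of mean $2\Delta$, one good $e_0$ of mean $\Delta$, and $M$ goods of mean zero. This gives $R_T\ge cN(1+\log\rho)/(b\Delta)$. The larger of these bounds is of order $\Lambda_T(\Delta)/\Delta$.
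\end{proof}

\section{Proofs for Section~\ref{sec:bundle}}

\begin{proof}[Proof of Proposition~\ref{prop:bundle}]
Call an epoch after initialization \emph{regular} if $\underline\nu\le\mu\le\bar\nu$ coordinatewise. By a union bound over arms and sample sizes, such an epoch $t$ fails to be regular with probability at most $2dt^{1-\alpha}$. Since $\sum_{t\ge1}t^{1-\alpha}\le(\alpha-1)/(\alpha-2)$, the initial and irregular epochs cost at most the last term of the bound.

Let $W=8\alpha\sigma^2\log T$. At a regular epoch, put $F_t=\phi_t(j_t)$. By monotonicity and the choice of $\phi_t$, the optimal value is at most $\min_jr^j(\bar\nu;\phi_t(j))\le r^{j_t}(\bar\nu;F_t)$. By the choice of $j_t$, we have $v(\phi_t)\ge r^{j_t}(\underline\nu;F_t)$. Hence $g_t\le L\sum_{i\in F_t}\sqrt{W/n_i}$. As $|F_t|\le m$, for every $x>0$,
\[
(g_t-x)_+\le L\sum_{i\in F_t}\left(\sqrt{W/n_i}-\frac{x}{Lm}\right)_+ .
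\]
Each count $n_i$ with $i\in F_t$ increases by one in this epoch. Moreover, for $y>0$,
\[
\sum_{n\ge1}\big(\sqrt{W/n}-y\big)_+\le\int_0^{W/y^2}\big(\sqrt{W/u}-y\big)\,du=\frac Wy .
\]
So the sum of $(g_t-x)_+$ over the regular epochs is at most $L^2mdW/x$.

Taking $x=\dmin/2$ and using $g_t\le2(g_t-x)_+$ gives the first term of the minimum. Adding $Tx$ and taking $x=L\sqrt{mdW/T}$ gives the second.
\end{proof}

\end{document}
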